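# TIGHT BOUNDS ON THE NUMBER OF DISTILLATIONS IN BLACK-BOX TWO-STAGE TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In two-stage classification, a candidate generator supplies the negatives on which a target classifier is trained. Recent work shows that a generator without per-class gradients does best, in a minimax sense, by matching the classifier's distribution. That distribution changes with every update, so the generator must be distilled repeatedly. We determine how often, up to absolute constants, for black-box nonconvex scorers of unrestricted dimension.

There are $N$ classes with bounded, $G$-Lipschitz, $\beta$-smooth scores, and the initial loss gap is $\Delta$. A trainer may make $\sqrt N$ individual class queries and must find an $\epsilon$-stationary point no worse than its initialization. Write $\ell=\log N$ and $\Lambda=G^2/\beta$. We assume that $1\le\Delta\le\ell$, that the score bound and $\Delta G/\epsilon$ exceed a constant multiple of $\Lambda+\ell$, and that $N$ is polynomially large in $\Delta(\beta+G^2)/\epsilon^2$. The optimal number of distillations is then $\Theta(\Delta G/(\epsilon h))$. Here $h=\ell$ if scores are transferred with any dimension-independent error tolerance in $(0,1/2]$, $h=\ell+(\Lambda\ell)^{1/3}$ if they are transferred exactly, and $h=\ell+(\Lambda\ell)^{1/2}$ if gradients are transferred too. The lower bounds hold for all randomized trainers. Withholding gradients from the generator therefore leaves the worst-case sampling second moment unchanged, but can raise the number of distillations by a polynomial factor.

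## 1 INTRODUCTION

A softmax classifier over a large class set is usually trained on sampled negatives (Bengio & Sénécal, 2008; Jean et al., 2015). In a two-stage system these come from a candidate generator, which can be distilled from the classifier (Huang et al., 2023). Scoring one sampled class is cheap. Aligning the generator with the classifier on the whole class set is expensive.

Anonymous (2026) analyzes this arrangement as importance sampling. That work identifies an *information asymmetry*: the generator cannot see the classifier's per-class gradients. Under this restriction, it proves that the classifier's own distribution is the minimax-optimal proposal for the unbiased estimator. It also observes that this proposal moves during training, and argues for keeping the two stages aligned throughout. Its convergence theorem, applied with an aligned proposal at every step, uses on the order of $\epsilon^{-4}$ alignments to reach gradient norm $\epsilon$. This leaves open how many alignments are needed, and whether the asymmetry affects that number.

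We answer both questions in a black-box model that counts distillations separately from individual class queries. The trainer may use any optimizer and estimator, distill from any parameter vector, and combine past generators in any way. The main difficulty is the lower bound, because the trainer chooses its own trajectory and can spend distillations on probes that predict future hard negatives. We work with smooth nonconvex scores in unrestricted dimension, in the many-class, small-$\epsilon$ regime of Assumption 2. Our contributions are as follows.

- We prove lower bounds for three forms of distillation, which transfer approximate scores, exact scores, or scores with gradients. One construction gives all three bounds, against every randomized trainer with $\sqrt N$ class queries.
- We match each bound up to an absolute constant, including its dependence on $\log N$.
- We obtain the price of information asymmetry. With exact scores and $G^2/\beta\ge\log^2N$, withholding gradients multiplies the number of distillations by $\Theta\big((G^2\log N/\beta)^{1/6}\big)$.

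## 2 RELATED WORK

Our question comes from negative sampling, while our methods come from oracle complexity. We discuss the closest work on stale proposals, full passes, and nonconvex lower bounds.

### 2.1 STALE PROPOSALS IN LARGE-SCALE CLASSIFICATION

Xiong et al. (2021) mine negatives from an asynchronously rebuilt index. Lindgren et al. (2021) prove convergence with a cache of stale embeddings. Monath et al. (2023) maintain a dynamic index and bound the gradient bias, and Monath et al. (2024) learn to correct stale embeddings. These works, like Anonymous (2026), analyze particular procedures. We bound the number of refreshes needed by any black-box procedure.

### 2.2 FULL PASSES IN SOFTMAX OPTIMIZATION

The closest earlier result is that of Carmon et al. (2021). They show that $\tilde\Theta(\epsilon^{-2/3})$ passes are necessary and sufficient to minimize the maximum of sufficiently many *convex* Lipschitz functions. Their algorithm reuses one softmax distribution within a small ball, and their lower bound hides a chain among randomly ordered functions. Carmon et al. (2024) combine linearization, sketches at several scales, and rejection sampling. Our upper bounds adapt these ideas, with sketches of changing gradients obtained from scores alone.

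Kornowski & Shamir (2024) separate one-sided from two-sided matrix access, for linear scores and deterministic algorithms. We treat nonconvex scores and randomized algorithms. Our lower bounds grant the trainer all $N$ scores at once, plus polynomially many gradients of its choice.

### 2.3 LOWER BOUNDS FOR STATIONARY POINTS

Carmon et al. (2020) and Arjevani et al. (2023) prove lower bounds using chains of randomly oriented coordinates. We borrow this framework, including the compression of unbounded queries into a ball. Those arguments make the oracle's answer independent of directions beyond the next link. That property fails in our exact-score instance, where one distillation depends on many future links. We show that these links nevertheless remain statistically hidden among decoy classes.

## 3 PRELIMINARIES

### 3.1 PROBLEM SETUP AND NOTATION

Let $\mathcal I$ be a set of $N$ classes, and let $\ell=\log N$ be the natural logarithm. A classifier with parameters $\phi\in\mathbb R^D$ gives class $j$ the score $s_\phi(j,c)$ on input $c$. Its distribution and population loss are

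$$P_\phi(j|c)=\frac{e^{s_\phi(j,c)}}{\sum_{i\in\mathcal I}e^{s_\phi(i,c)}},\qquad \bar{\mathcal L}(\phi)=\mathbb E_{(c,i^+)\sim\mathcal D}\big[-\log P_\phi(i^+|c)\big].$$

Training starts at $\phi=0$. It *succeeds* if its output $\hat\phi$ satisfies

$$\|\nabla\bar{\mathcal L}(\hat\phi)\|\le\epsilon\qquad\text{and}\qquad\bar{\mathcal L}(\hat\phi)\le\bar{\mathcal L}(0).\tag{1}$$

### 3.2 ACCESS MODELS FOR TWO-STAGE TRAINING

A *trainer* is a randomized algorithm with unlimited computation, memory, and examples from $\mathcal D$. It accesses the scorer through two operations. A *class query* $(\phi,j,c)$ returns $s_\phi(j,c)$ and $\nabla_\phi s_\phi(j,c)$. A *distillation* at a checkpoint $\phi$ returns information on all pairs $(j,c)$ at once, through one of three interfaces.

- **Approximate (app):** every score, with an arbitrary error of at most $\nu$. The tolerance $\nu\in(0,1/2]$ may depend on all problem parameters except $D$.
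- **Exact (ex):** every score.
- **Gradient (grad):** every score and its gradient.

The exact interface lets the generator attain the ideal $Q=P_\phi$ of Anonymous (2026). The approximate interface gives importance ratios of at most $e^{2\nu}$. The gradient interface removes the information asymmetry.

For $\bullet\in\{\mathrm{app},\mathrm{ex},\mathrm{grad}\}$, let $M_\bullet$ be the smallest distillation budget with which some trainer, using at most $\sqrt N$ class queries, succeeds with probability at least $2/3$ on every instance satisfying Assumption 1 below, in every dimension. Both budgets are hard limits.

### 3.3 REGULARITY ASSUMPTIONS

**Assumption 1 (Instances).** For all $j,c,\phi$, we have $|s_\phi(j,c)|\le B$ and $\|\nabla_\phi s_\phi(j,c)\|\le G$, and this gradient is $\beta$-Lipschitz in $\phi$. Moreover, $\bar{\mathcal L}(0)-\inf\bar{\mathcal L}\le\Delta$.

The conditions on the scores are those of Anonymous (2026). They make $\bar{\mathcal L}$ smooth with constant $L=2\beta+G^2$ (Lemma B.1 there). We write $\Lambda=G^2/\beta$.

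**Assumption 2 (Parameter regime).** For a sufficiently large absolute constant $C_\star$:

(a) $1\le\Delta\le\ell$;

(b) $B\ge C_\star(\Lambda+\ell)$;

(c) $\Delta G/\epsilon\ge C_\star(\Lambda+\ell)$;

(d) $N\ge(\Delta L/\epsilon^2)^{10}$.

A uniform initial prediction has gap at most $\ell$, which motivates (a). Condition (b) excludes degenerate cases, up to its constant. If $B\le\ell/10$, the trainer of Section 5 needs no distillation. If $B<\Lambda/4$, then $G$ can be lowered, because bounded smooth scores satisfy $\|\nabla s\|^2\le4B\beta$.

Conditions (c) and (d) are real restrictions. Condition (c) allows training to last long enough for the per-class gradients to change. Condition (d) makes the class set much larger than the number of samples SGD needs; we have not optimized its exponent. Together the conditions force $N\ge C_\star^{20}$, so we treat $N$ as large throughout. Unless indicated otherwise, asymptotic notation hides only absolute constants.

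## 4 LOWER BOUNDS ON THE NUMBER OF DISTILLATIONS

We first state the bounds, then describe the instance and the two properties that make it hard.

### 4.1 THE MAIN LOWER BOUND

Define

$$h_{\rm app}=\ell,\qquad h_{\rm ex}=\ell+(\Lambda\ell)^{1/3},\qquad h_{\rm grad}=\ell+(\Lambda\ell)^{1/2}.\tag{2}$$

The following result says that one distillation buys a loss decrease of only about $\epsilon h_\bullet/G$ in the worst case (proof in Appendix B.3).

**Theorem 4.1 (Lower bound).** *There is an absolute constant $C$ such that the following holds under Assumption 2, for each interface. Suppose a trainer makes at most $\sqrt N$ class queries and fewer than $\Delta G/(C\epsilon h_\bullet)$ distillations. Then there is an instance satisfying Assumption 1, in a sufficiently high dimension, on which with probability at least $0.9$*

$$\|\nabla\bar{\mathcal L}(\hat\phi)\|>\epsilon\qquad\text{or}\qquad\bar{\mathcal L}(\hat\phi)>\bar{\mathcal L}(0)+\ell.$$

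### 4.2 A CHAIN OF HIDDEN HARD NEGATIVES

The instance has a single input and a single label, so we drop $c$. Fix $\alpha\in(0,10^{-4}]$, integers $k,J\ge1$, and a slope $\gamma>0$. Set $h=\ell/\alpha$, $H=kh$, and $T=kJ$, and suppose that

$$T\le N^{1/10},\qquad\gamma\ge N^{-1/10},\qquad23\gamma Th\le\ell.\tag{3}$$

**Classes.** Divide the *links* $1,\dots,T$ into $J$ consecutive blocks of length $k$. The first link $t_b=(b-1)k+1$ of block $b$ is its *head*. There is a positive class $i^+$ and a reference class $i^0$. Divide the other classes into groups $\mathcal I_1,\dots,\mathcal I_J$, each of size at least $\lfloor(N-2)/J\rfloor$. Assign to the links $t$ of block $b$ distinct, uniformly random classes $\pi_t\in\mathcal I_b$. The remaining classes in each group are *decoys*.

**Coordinates.** Let $\sigma$ be the odd function with $\sigma'(x)=\min\{1,(2-|x|)_+\}$, and put $\sigma_A(x)=A\sigma(x/A)$. Thus $\sigma_A$ is the identity on $[-A,A]$ and equals $\pm3A/2$ outside $[-2A,2A]$. Compress the parameters by setting $\psi=\sigma_N(\|\phi\|)\,\phi/\|\phi\|$, with $\psi=0$ at $\phi=0$.

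Independently draw $v_1,\dots,v_{T+1}\sim\mathcal N(0,I/D)$, and draw $z_j\sim\mathcal N(0,(1+\alpha^2)I/D)$ for each decoy. Let $o_t=2H$ if $t$ is a head and $o_t=0$ otherwise. Define

$$x_t=\langle v_t,\psi\rangle,\qquad y_{\pi_t}=\alpha(x_t-o_t)-x_{t+1},\qquad y_j=\langle z_j,\psi\rangle\ \text{ for decoys }j.$$

**Potential.** Put $e_t=o_t+10h$. Define functions $U_t\ge0$ by $U_t(e_t)=0$, by $U_1'(x)=\max\{-\gamma,(x-e_1)/H\}$, and, for $2\le t\le T+1$, by

$$U_t'(x)=\begin{cases}\min\{0,(x+\ell)/H\},&x\le\ell,\\ \max\{(\ell-x)/H,\,-\gamma,\,(x-e_t)/H\},&x\ge\ell.\end{cases}$$

Let

$$U=\sum_{t=1}^{T+1}U_t(x_t)+\sum_{j\text{ decoy}}\frac{(y_j-\ell)_+^2}{2H}+\frac{4\ell\|\psi\|^2}{N^2}.$$

**Scores.** The *gate* $\Gamma(x)=\frac12+\frac13\sigma(4x/H-6)$ equals $0$ for $x\le H$ and $1$ for $x\ge2H$. Set

$$s_\phi(i^+)=-\sigma_{4\ell}(U),\qquad s_\phi(i^0)=0,\qquad s_\phi(j)=\Gamma(x_{t_b})\,\sigma_H(y_j)-4\ell\quad(j\in\mathcal I_b).\tag{4}$$

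The coordinates behave like dominoes. For $t\ge2$, the potential $U_t$ is flat near $0$, but once $x_t$ is pushed past $2\ell$ it slides to $e_t$. When $x_1,\dots,x_t$ have fallen and $x_{t+1}$ has not, class $\pi_t$ becomes a hard negative, and its gradient pushes $x_{t+1}$. The trainer must find this class to learn the next direction.

Two features defeat probing. First, the gradient of $\pi_t$ has correlation only about $\alpha$ with those of its neighbors in the chain. About $\ell/\alpha^2$ exact probes are therefore needed to tell it from the decoys. Second, a group's scores are constant until its gate opens, so earlier probes say nothing about it. With $G=1$, smoothness permits a new gate after distance $H\approx\Lambda$. Solving $k\approx\ell/\alpha^2$, $\alpha=\ell/h$, and $kh\approx\Lambda$ gives $h\approx(\Lambda\ell)^{1/3}$.

### 4.3 STATIONARITY AND PROGRESS

Let $\mathcal E$ be the event that the matrix with columns $v_t$ and $z_j$ has all its singular values in $[1/2,2]$. For fixed $N$, its probability tends to $1$ as $D\to\infty$. The first property is that every successful output reaches the end of the chain (proof in Appendix B.1).

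**Proposition 4.2 (No early stationary point).** *Assume (3) and $\mathcal E$, with $N$ sufficiently large.*

*(i) For an absolute constant $C_0\ge1$, the scores (4) satisfy Assumption 1 with $B=2H$, $G=C_0$, $\beta=C_0/H$, and $\Delta=23\gamma Th$.*

*(ii) If $\bar{\mathcal L}(\phi)\le\bar{\mathcal L}(0)+\ell$ and $|x_{T+1}|\le\ell$, then $\|\nabla\bar{\mathcal L}(\phi)\|>\gamma/50$.*

The second property is that traversing the chain takes one distillation per link (proof in Appendix B.2).

**Proposition 4.3 (One link per distillation).** *Assume (3), with $N$ sufficiently large, and one of the following.*

*(A) Distillation returns every score rounded to the nearest point of $-4\ell+\nu\mathbb Z$.*

*(B) Distillation returns exact scores, and $k\alpha^2\le\ell/100$.*

*(C) Distillation returns scores and gradients, and $k=1$.*

*If $D$ is large enough in terms of $N$ and $\nu$, then every trainer with at most $\sqrt N$ class queries and $T-1$ distillations outputs a point with $|x_{T+1}|\le\ell$, with probability at least $0.95$ over the instance and the trainer.*

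## 5 MATCHING UPPER BOUNDS

A generator need not be aligned at the current iterate. It is enough that it predicts every current score to within a known tolerance.

### 5.1 TRAINING WITH PREDICTED SCORES

If the predictions have error at most $\tau$, rejection sampling yields exact draws from $P_\phi$ with at most $e^{2\tau}$ class queries on average. Normalized gradient descent travels a distance of only $O(\Delta/\epsilon)$, so it suffices to maintain predictions along a path of that length. We use stale scores for the approximate interface and linearized scores for the gradient interface. For the exact interface, we sketch the changes in the gradients at several length scales (proof in Appendix B.4).

**Theorem 5.1 (Upper bound).** *Under Assumptions 1 and 2, fix $\tau\in[1,\ell]$ and let*

$$h_{\rm app}(\tau)=\tau,\qquad h_{\rm ex}(\tau)=\tau+(\Lambda\tau^2/\ell)^{1/3},\qquad h_{\rm grad}(\tau)=\tau+(\Lambda\tau)^{1/2}.$$

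*For each interface, some trainer achieves (1) with probability at least $2/3$, using $O(\Delta G/(\epsilon h_\bullet(\tau)))$ distillations and $O(e^{2\tau}\Delta LG^2\ell/\epsilon^4)$ class queries.*

For $\tau=\ell/10$, Assumption 2(a,d) bounds the number of class queries by $O(N^{2/5}\ell)\le\sqrt N$. Together with Theorem 4.1, this gives the characterization.

**Corollary 5.2 (Optimal number of distillations).** *Under Assumption 2,*

$$M_{\rm app}=\Theta\Big(\frac{\Delta G}{\epsilon\,\ell}\Big),\qquad M_{\rm ex}=\Theta\Big(\frac{\Delta G}{\epsilon\,(\ell+(\Lambda\ell)^{1/3})}\Big),\qquad M_{\rm grad}=\Theta\Big(\frac{\Delta G}{\epsilon\,(\ell+(\Lambda\ell)^{1/2})}\Big).$$

### 5.2 IMPLICATIONS FOR CROSS-STAGE TRAINING

**Alignment at every step is unnecessary.** With $\tau=1$, Theorem 5.1 retains the $\epsilon^{-4}$ sample count of continuously aligned SGD, up to a factor $\ell$. It uses only $O(\Delta G/\epsilon)$ approximate distillations. By Theorem 4.1, no choice of optimizer, temperature, hard-negative mixture, or bias correction saves more than a further $O(\ell)$ factor with that interface and $\sqrt N$ class queries.

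**Information asymmetry has a price that one step does not show.** By Theorems 4.2 and 4.3 of Anonymous (2026), the worst-case sampling second moment is $G^2$ whether or not the generator knows the gradients. Table 1 shows that the number of distillations does depend on this knowledge.

Table 1: The price of withholding gradients under Assumption 2, up to constants.

| Regime | $M_{\rm app}/M_{\rm grad}$ | $M_{\rm ex}/M_{\rm grad}$ |
|---|---|---|
| $\Lambda\le\ell$ | $1$ | $1$ |
| $\ell\le\Lambda\le\ell^2$ | $(\Lambda/\ell)^{1/2}$ | $(\Lambda/\ell)^{1/2}$ |
| $\Lambda\ge\ell^2$ | $(\Lambda/\ell)^{1/2}$ | $(\Lambda\ell)^{1/6}$ |

For example, take $G=\Delta=1$, $\beta=2C_\star\epsilon$, $B=1/\epsilon$, and $N=\lceil\epsilon^{-25}\rceil$. Assumption 2 holds for small $\epsilon$. Up to logarithms, the three interfaces then need $\epsilon^{-1}$, $\epsilon^{-2/3}$, and $\epsilon^{-1/2}$ distillations.

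**Exact alignment is a fragile idealization.** The bounds on $M_{\rm app}$ do not depend on $\nu$. The advantage of exact scores comes from finite differences, and it disappears unless the precision improves with the dimension.

## 6 CONCLUSION

We determined, up to absolute constants, how many distillations black-box two-stage training requires in the regime of Assumption 2. The answer depends on what passes between the stages: approximate scores, exact scores, and gradients give three different rates. The results concern stationarity and do not address test accuracy. The hard instances have more parameters than classes, so particular architectures and low-dimensional models may need fewer distillations. The upper bounds assume a generator able to represent the transferred information. Nearly linear scorers that violate Assumption 2(c) are not covered.

## A NOTATION

Table 2: Symbols used in the proofs.

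| Symbol | Meaning |
|---|---|
| $\ell,\ \Lambda,\ L$ | $\log N$, $\ G^2/\beta$, and $2\beta+G^2$ |
| $T,\ k,\ J$ | Number of links, links per block, and number of blocks |
| $t_b,\ \pi_t$ | Head of block $b$ and class of link $t$ |
| $\alpha,\ \gamma$ | Coupling between neighboring coordinates and slope of the potential |
| $h,\ H$ | Length scales $\ell/\alpha$ of a link and $kh$ of a block |
| $e_t$ | Position of coordinate $x_t$ after it falls |
| $\sigma_A,\ \Gamma$ | Clipping function and gate |

## B PROOFS

### B.1 PROOF OF PROPOSITION 4.2

By (3), we have $\gamma H\le\ell$ and $10^4\ell\le H\le\ell N^{1/10}\le N$.

*Part (i).* The bound $|s|\le2H$ follows from (4). For the derivatives, first regard the scores as functions of $\psi$. On $\mathcal E$, the nonnegative function $U$ has an $O(1/H)$-Lipschitz gradient, so $\|\nabla U\|^2=O(U/H)$. The derivatives of $\sigma_{4\ell}$ vanish beyond $8\ell$, and $|\sigma_{4\ell}''|\le1/(4\ell)$. Hence $s(i^+)$ has gradient $O(\sqrt{\ell/H})$ and, almost everywhere, Hessian $O(1/H)$.

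For the classes in the groups, we have

$$|\sigma_H|\le\tfrac32H,\quad|\sigma_H'|\le1,\quad|\sigma_H''|\le1/H,\quad0\le\Gamma'\le2/H,\quad|\Gamma''|=O(H^{-2}).$$

The product rule gives gradient $O(1)$ and Hessian $O(1/H)$. The map $\phi\mapsto\psi$ is $1$-Lipschitz and has an $O(1/N)$-Lipschitz Jacobian, so composition preserves these bounds.

Since $s(i^+)\le0=s(i^0)$, at every point

$$\bar{\mathcal L}\ge\log(1+e^{-s(i^+)})\ge\max\{\log2,\ \sigma_{4\ell}(U)\}.\tag{5}$$

At $\phi=0$ all gates are closed, and $U\le\gamma\sum_te_t=\gamma(10h(T+1)+2HJ)\le22\gamma Th$. Therefore

$$\bar{\mathcal L}(0)\le22\gamma Th+\log(2+N^{-3})\le\log2+23\gamma Th.$$

Together with (5), this bounds the gap.

*Part (ii).* Suppose that $\|\nabla\bar{\mathcal L}(\phi)\|\le\gamma/50$. By (5), $\sigma_{4\ell}(U)\le2\ell+\log2$. Hence $U<4\ell$ and $\|\psi\|<N$. In a neighborhood of $\phi$, we thus have $\psi=\phi$ and $s(i^+)=-U$.

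Treat the $x_t$, the decoy coordinates $y_j$, and the last term of $U$ as separate variables. That last term contributes at most $8\ell/N\le\gamma/50$ to the gradient norm. By $\mathcal E$, each partial derivative in an $x_t$ or a decoy $y_j$ has absolute value at most $4\gamma/50$, which is less than

$$\delta:=\gamma/10\ \ge\ 1/N.$$

Write $p_j=P_\phi(j)\le e^{s(j)}$ and $\omega=1-p_{i^+}\in[1/2,1]$. For a link $t$ in block $b$, put

$$f_t=p_{\pi_t}\,\Gamma(x_{t_b})\,\sigma_H'(y_{\pi_t})\ge0,$$

and set $f_0=f_{T+1}=0$. Then

$$\partial_{x_t}\bar{\mathcal L}=\omega U_t'(x_t)-f_{t-1}+\alpha f_t+R_t,\tag{6}$$

where $R_t=\Gamma'(x_t)\sum_{j\in\mathcal I_b}p_j\sigma_H(y_j)$ if $t=t_b$ is a head, and $R_t=0$ otherwise.

*Step 1: decoys are negligible.* For a decoy, $\partial_{y_j}\bar{\mathcal L}\ge\omega(y_j-\ell)_+/H$. If $y_j\ge2\ell$, this is at least $\gamma/2>\delta$. Hence $y_j<2\ell$ and $e^{s(j)}\le N^{-2}$.

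*Step 2: $x_t<e_t+\ell$ for every $t$.* Otherwise take the first violation $t$. Then $U_t'(x_t)\ge\ell/H\ge\gamma$ and $R_t=0$. If $t>1$, we also have

$$y_{\pi_{t-1}}\le\alpha(10h+\ell)-10h<0,$$

so $f_{t-1}\le N^{-4}$. Now (6) is at least $\gamma/2-N^{-4}>\delta$, a contradiction. The same calculation shows that

$$x_t\ge e_t\quad\Longrightarrow\quad f_{t-1}\le N^{-4}.\tag{7}$$

*Step 3: every link class has small probability.* We prove by downward induction on $t=T+1,\dots,1$ that

$$U_t'(x_t)>-\gamma\qquad\text{and}\qquad f_{t-1}\le3\delta.\tag{8}$$

Assume (8) for all larger indices, and consider a link $u\ge t$. Then $f_u\le3\delta$. Also $x_{u+1}>-2\ell$, since $U'_{u+1}\le-\gamma$ on $(-\infty,-2\ell]$. Step 2 now gives $y_{\pi_u}\le13\ell<H$.

If $y_{\pi_u}\le0$, or the gate of its block is at most $1/13$, then $p_{\pi_u}\le N^{-3}$. Otherwise $\sigma_H'(y_{\pi_u})=1$ and $p_{\pi_u}\le13f_u$. In both cases,

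$$p_{\pi_u}\le39\delta.\tag{9}$$

If $t$ is a head, (9) applies to its entire block. With Step 1, this gives

$$R_t\le\frac2H\Big(k\cdot39\delta\cdot13\ell+\frac{2\ell}N\Big)\le1018\,\alpha\delta\le\delta.$$

Whether or not $t$ is a head, (6) yields

$$f_{t-1}-\omega U_t'(x_t)\le\delta+3\alpha\delta+\delta\le3\delta.$$

It follows that $U_t'(x_t)\ge-6\delta>-\gamma$. If $x_t\le e_t$, then $U_t'(x_t)\le0$, so $f_{t-1}\le3\delta$. If $x_t>e_t$, use (7). This completes the induction, and (9) holds for every link.

*Step 4: some link class has a high score.* For $t\ge2$, we have $U_t'\le-\gamma$ on $(-\infty,-2\ell]\cup[2\ell,e_t-\ell]$. By Step 2 and (8), each such coordinate is either *standing*, with $|x_t|<2\ell$, or *fallen*, with $|x_t-e_t|<\ell$. Coordinate $x_1$ is fallen, because $U_1'=-\gamma$ on $(-\infty,e_1-\ell]$. Coordinate $x_{T+1}$ is standing by hypothesis.

Take the least $t$ for which $x_{t+1}$ is standing. The head of the block containing $t$ has fallen, so its gate equals $1$. Moreover,

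$$y_{\pi_t}\ge\alpha(10h-\ell)-2\ell\ge7\ell,$$

so $e^{s(\pi_t)}\ge N^3$. The non-link classes have $\sum_je^{s(j)}\le3$, so the link classes have total probability above $1/2$. But (9) and (3) bound that probability by $39\delta T\le3.9\alpha/23<1/2$. This is a contradiction. ∎

### B.2 PROOF OF PROPOSITION 4.3

Fix the trainer's random seed. In cases (B) and (C), set $\nu=1/2$. Every answer at $\phi$ is determined by $\phi$ and the values and gradients of the scores as functions of $\psi$. We therefore describe each submitted point by $\psi$, which has norm at most $2N$.

*Step 1: a reference run.* We run the trainer against an oracle that discloses the instance gradually.

- Initially, $v_1$ is disclosed.
- A class query to a decoy $j$ discloses $z_j$.
- The $r$-th distillation discloses $\pi_r$ and $v_{r+1}$. If $r$ ends a block, it also discloses all decoy vectors of that block's group.
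- A class query to $\pi_t$ before the $t$-th distillation is a *hit*, and stops the run.

In $U$ and in the gates, the oracle replaces a coordinate by the constant $0$ whenever its vector was undisclosed at the time the point was submitted. With this rule, the answer to any class query that is not a hit depends only on disclosed vectors.

Now consider the $r$-th distillation, with $r$ in block $b$. Earlier groups are fully disclosed, and later groups have closed gates. The only answers not yet specified concern the undisclosed decoys of $\mathcal I_b$ and the links $t>r$ of block $b$. In case (C) there are no such classes. In case (A) the oracle reports $-4\ell$ for them, and rounds the other scores as prescribed. In case (B) it uses their true values of $y_j$.

Say that a *leak* occurs if some submitted point, including the output, has $|\langle w,\psi\rangle|>\nu/8$ for a vector $w$ undisclosed at submission. Without a leak or a hit, the reference run equals the true run. Indeed, the replaced coordinates lie in the interiors of intervals on which the relevant terms are constant. In case (A), the links $t>r$ of block $b$ are not heads. All the remaining classes therefore have $|y_j|\le\nu/4$, and their scores round to $-4\ell$.

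The vector $v_{T+1}$ is never disclosed. It thus suffices to bound the probabilities of a leak and of a hit in the reference run.

*Step 2: removing adaptivity.* In case (B), orthonormalize the checkpoints of block $b$ as they arrive, obtaining $q_1,q_2,\dots$. If a checkpoint does not enlarge the span, choose the next orthonormal vector by a fixed rule. At the $i$-th distillation of the block, before making disclosures, the oracle measures $\langle w,q_i\rangle$ for every undisclosed $w$ among $v_{t_b+1},\dots,v_{bk+1}$ and the decoy vectors of $\mathcal I_b$. These measurements determine the required values $y_j$. In cases (A) and (C), no measurements are made.

Given $\pi$, each vector is measured along at most $k$ orthonormal directions, each determined by the past, and is then possibly disclosed. By rotational invariance and induction on the measurements, each result is a fresh Gaussian. The unmeasured components remain independent isotropic Gaussians on the corresponding orthogonal complements.

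We may therefore generate the run as follows. In advance, draw independent arrays $\xi_t\sim\mathcal N(0,I_k)$ for the vectors $v_t$, and $Y_j\sim\mathcal N(0,(1+\alpha^2)I_k)$ for the decoys. The $i$-th measurement of a vector is the $i$-th entry of its array divided by $\sqrt D$. On disclosure, fill in the unmeasured component using the next vector of an independent Gaussian stream.

For a link $t$ that is not a head, define

$$Y_{\pi_t}=\alpha\xi_t-\xi_{t+1}.$$

In case (B), every undisclosed class $j$ of the current group, whether link or decoy, is then answered using the same formula $y_j=D^{-1/2}\sum_iY_{j,i}\langle q_i,\psi\rangle$.

*Step 3: leaks.* Split an undisclosed vector $w$ into its measured and unmeasured components. For each submitted point, this gives

$$\mathbb E\big[\langle w,\psi\rangle^2\,\mathbf 1\{w\text{ undisclosed}\}\big]\le8N^2(k+1)/D.$$

There are at most $N$ vectors and $\sqrt N+T$ points. By Markov's inequality and a union bound, the probability of a leak tends to $0$ as $D\to\infty$, uniformly over trainers.

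*Step 4: hits.* Fix a link $t$ in block $b$, and condition on $(\pi_u)_{u\ne t}$. Then $\pi_t$ is uniform on the set $\mathcal C$ of remaining classes in $\mathcal I_b$, and $|\mathcal C|\ge N^{9/10}/2$.

Consider a modified run that treats every member of $\mathcal C$ as a decoy, and ends no later than the submission of the $t$-th checkpoint. It agrees with the reference run until $\pi_t$ is queried. Let $\mathcal Q$ be its set of queried classes, so that $|\mathcal Q|\le\sqrt N$. If the reference run stops by hitting $\pi_t$, then $\pi_t\in\mathcal Q$.

In cases (A) and (C), and whenever $t$ is a head, the modified run reads no array from block $b$. Hence $\mathcal Q$ is independent of $\pi_t$, and

$$\Pr(\pi_t\in\mathcal Q)\le2N^{-2/5}.\tag{10}$$

In the remaining case, $\mathcal Q$ is a function of the stream, the arrays of earlier blocks, the indexed family $(Y_j)_{j\in\mathcal C}$, and

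$$W=(\xi_{t_b+1},\dots,\xi_t,\ Y_{\pi_{t+1}},\dots,Y_{\pi_{bk}}).$$

Let $\mathbb P$ be the joint law of these data and $\pi_t$. Let $\mathbb P_0$ be the law obtained by replacing $Y_{\pi_t}$ with an independent copy. Under $\mathbb P_0$, the arrays indexed by $\mathcal C$ are i.i.d. and independent of the rest, so the bound (10) holds.

The $k$ columns of $(Y_{\pi_t},W)$ are independent and identically distributed. Within one column, the covariance vector between $Y_{\pi_t}$ and $W$ has at most two nonzero entries, $\alpha$ and $-\alpha$. The covariance matrix of $W$ consists of an identity block and a tridiagonal block with diagonal $1+\alpha^2$ and off-diagonal $-\alpha$. Its eigenvalues are at least $(1-\alpha)^2$. Hence the correlation $\varrho$ between $Y_{\pi_t}$ and its conditional mean given $W$ satisfies

$$\varrho^2\le2\alpha^2/(1-\alpha)^2\le3\alpha^2.$$

The likelihood ratio for one column depends only on this pair of variables. For a Gaussian pair with correlation $\varrho$, the ratio of the joint density to the product density has second moment $1/(1-\varrho^2)$ under the product law. Consequently,

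$$\mathbb E_{\mathbb P_0}\Big[\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\Big]=(1-\varrho^2)^{-k}\le e^{4k\alpha^2}\le N^{1/25}.$$

By Cauchy–Schwarz,

$$\mathbb P(\pi_t\in\mathcal Q)\le\big(N^{1/25}\cdot2N^{-2/5}\big)^{1/2}=\sqrt2\,N^{-9/50}.$$

Summing over the $T\le N^{1/10}$ links bounds the probability of a hit by $\sqrt2\,N^{-2/25}$ in all three cases. For large $N$ and $D$, hits and leaks together have probability at most $0.05$. ∎

### B.3 PROOF OF THEOREM 4.1

Choose $G'$, $h$, and $k$ as follows, and put $\alpha=\ell/h$ and $H=kh$.

| Interface | $G'$ | $h$ | $k$ |
|---|---|---|---|
| app | $G$ | $10^4h_{\rm app}$ | $\lceil\Lambda/h\rceil$ |
| ex | $G$ | $10^4h_{\rm ex}$ | $\lceil\Lambda/h\rceil$ |
| grad | $G\ell/h_{\rm grad}$ | $10^4\ell$ | $1$ |

In every row, $\alpha\le10^{-4}$ and

$$G'\le G,\qquad H\ge G'^2/\beta,\qquad h/G'=10^4h_\bullet/G,\qquad H/G'=O\big((\Lambda+\ell)/G\big).\tag{11}$$

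For the second inequality in the last row, note that $G'^2/\beta=\Lambda\ell^2/h_{\rm grad}^2\le\ell$. In the middle row,

$$k\alpha^2\le\alpha^2+\Lambda\ell^2/h^3\le10^{-8}+10^{-12}\ell\le\ell/100.$$

Rounding is a valid approximate oracle. Each row therefore falls under the corresponding case of Proposition 4.3.

Set $\gamma=50C_0\epsilon/G'$ and $J=\lfloor\Delta/(23\gamma H)\rfloor$. By (11) and Assumption 2(c), $J\ge1$. Hence

$$T=kJ\ge\frac{\Delta}{46\gamma h}=\frac{\Delta G}{C\epsilon h_\bullet}$$

for an absolute constant $C$.

We next check (3). The choice of $J$ gives $23\gamma Th\le\Delta\le\ell$. Assumption 2(a,d) gives $\gamma\ge\epsilon/G\ge N^{-1/20}$. It follows that $T\le\alpha/\gamma\le N^{1/20}$.

Evaluate the scores (4) at $(G'/C_0)\phi$ in place of $\phi$. On $\mathcal E$, Proposition 4.2(i), (11), and Assumption 2(b) show that this instance satisfies Assumption 1 with the given $B,G,\beta,\Delta$. The gradient threshold in Proposition 4.2(ii) becomes $(G'/C_0)\gamma/50=\epsilon$.

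Take $D$ large enough that $\Pr(\mathcal E)\ge0.95$ and Proposition 4.3 applies. The trainer makes at most $T-1$ distillations. With probability at least $0.9$, both $\mathcal E$ and $|x_{T+1}|\le\ell$ hold, and Proposition 4.2(ii) gives the stated failure. By averaging, some fixed instance in $\mathcal E$ has failure probability at least $0.9$. ∎

### B.4 PROOF OF THEOREM 5.1

Rescaling $\phi$ leaves $\Lambda$, $G/\epsilon$, and $L/\epsilon^2$ unchanged. We may thus assume $G=1$ and $\beta=1/\Lambda$.

*Step 1: an ideal trainer.* Let $K=\lceil512\ell/\epsilon^2\rceil$ and $\eta=\epsilon/(2L)$. At the current point $\phi$, draw $K$ examples $(c,i^+)$, and for each draw $j\sim P_\phi(\cdot|c)$. Let $\hat g$ be the average of $\nabla s_\phi(j,c)-\nabla s_\phi(i^+,c)$, which is unbiased for $\nabla\bar{\mathcal L}(\phi)$. If $\|\hat g\|\le3\epsilon/4$, output $\phi$. Otherwise move to $\phi-\eta\hat g/\|\hat g\|$. Allow at most $n_0=\lfloor8\Delta L/\epsilon^2\rfloor$ moves, so that the path has length at most $S=4\Delta/\epsilon$.

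An average of $K$ independent centered Euclidean vectors of norm at most $A$ has norm above $r$ with probability at most $2e^{-Kr^2/(2A^2)}$ (Pinelis, 1994, Theorem 3.5). Taking $A=4$ and $r=\epsilon/4$, all gradient estimates have error at most $\epsilon/4$, except with probability $2(n_0+1)/N$.

On this event, each move lowers the loss by at least $\eta\epsilon/2-L\eta^2/2=\epsilon^2/(8L)$. The trainer therefore stops within its limit, and its output satisfies (1).

*Step 2: sampling from predictions.* Suppose that $|\hat s(j,c)-s_\phi(j,c)|\le\tau$ for every $j$. Draw $j$ with probability proportional to $e^{\hat s(j,c)}$, query it, and accept with probability

$$e^{s_\phi(j,c)-\hat s(j,c)-\tau}\in[e^{-2\tau},1].$$

The accepted class has law $P_\phi(\cdot|c)$, whatever $\hat s$ is. The expected number of trials is at most $e^{2\tau}$. If the predictions are inaccurate, we cap the acceptance probability at $1$.

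To construct $\hat s$, write $\phi(a)$ for the point at arclength $a$ on the polygonal path, and let $[a]_d=d\lfloor a/d\rfloor$. All grid points used below lie on the part already traversed. By Assumption 2(c), $S\ge\Lambda+\ell$. This is at least every spacing $d$ that we use, so each grid has $O(S/d)$ points.

*Step 3: the approximate and gradient interfaces.* The scores distilled at $\phi([a]_{\tau/2})$ have error at most $\tau/2+\nu\le\tau$ at $\phi(a)$. This method uses $O(S/\tau)$ distillations and works for all three interfaces.

With gradients, we can instead linearize at $\phi([a]_d)$ with $d=\sqrt{\Lambda\tau}$. The error is at most $\beta d^2/2\le\tau$. The better of the two methods gives the bound for the gradient interface.

*Step 4: predictions from exact scores.* If $\Lambda<\tau\ell$, Step 3 suffices. Otherwise put $h=(\Lambda\tau^2/\ell)^{1/3}$. Then $h\ge\tau$ and $\beta h^2\le\tau/\ell\le\tau/4$.

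Let $i_*$ be the least integer with $16^{-i_*}h\le\tau/4$, so that $16^{i_*}\le64h/\tau$. For $0\le i\le i_*$, set $d_i=16^{-i}\Lambda$. Fix $j$, $c$, and the current arclength $a$. Let $g_i$ be the gradient of $s_\phi(j,c)$ at $\phi([a]_{d_i})$, put $g_{-1}=0$, and let $w=\phi(a)-\phi([a]_h)$.

The grids with spacings $d_i$ are nested, so $\|g_i-g_{i-1}\|\le16^{1-i}$. Also $\|w\|\le h$. Every point of the segment from $\phi([a]_h)$ to $\phi(a)$ is within $d_{i_*}+h$ of $\phi([a]_{d_{i_*}})$. Therefore

$$\Big|s_{\phi(a)}(j,c)-s_{\phi([a]_h)}(j,c)-\sum_{i=0}^{i_*}\langle g_i-g_{i-1},w\rangle\Big|\le\beta(d_{i_*}+h)h\le\frac\tau2.\tag{12}$$

Before training, draw for each level $i$ a collection of

$$m_i=\big\lceil\ell+(128C_1)^2\,64^{-i}h^2\ell/\tau^2\big\rceil$$

independent uniform vectors $\zeta\in\{\pm1\}^D$, with $C_1$ specified below. Estimate the $i$-th inner product in (12) by the average of $\langle\zeta,g_i-g_{i-1}\rangle\langle\zeta,w\rangle$ over this collection.

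For fixed $g$ and $w$, the product $\langle\zeta,g\rangle\langle\zeta,w\rangle$ has mean $\langle g,w\rangle$ and sub-exponential norm $O(\|g\|\|w\|)$. By Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3), there is an absolute $C_1$ such that an average of $m\ge\ell$ independent copies has error at most $C_1\|g\|\|w\|\sqrt{\ell/m}$, except with probability $N^{-3}$. At level $i$ this error is at most $2^{-i}\tau/8$. The errors over all levels sum to at most $\tau/4$.

To obtain the directional derivatives, distill at each level-$i$ grid point $\phi'$, and at $\phi'+\lambda\zeta$ for each $\zeta$ of that level. Since the grids are nested, these finite differences supply both $\langle\zeta,g_i\rangle$ and $\langle\zeta,g_{i-1}\rangle$, each to within $\beta\lambda D/2$. Their total contribution to the prediction error is at most $(i_*+1)\beta\lambda D^{3/2}h$. Choose $\lambda>0$ to make this at most $\tau/4$.

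Finally, distill on the grid of spacing $h$. Let $\hat s(j,c)$ be $s_{\phi([a]_h)}(j,c)$ plus the estimated inner products. For a fixed path and fixed $(a,j,c)$, its error exceeds $\tau$ with probability at most $(i_*+1)N^{-3}$. The number of distillations is

$$O\Big(\frac Sh+\sum_{i=0}^{i_*}\frac{Sm_i}{d_i}\Big)=O\Big(\frac Sh+\frac S\Lambda\Big(\frac{h\ell}\tau+\frac{h^2\ell}{\tau^2}\Big)\Big)=O\Big(\frac Sh\Big),$$

where the last equality uses $h\ge\tau$ and $h^3=\Lambda\tau^2/\ell$.

*Step 5: coupling.* The ideal trainer's path and examples are independent of the vectors $\zeta$. It uses at most $(n_0+1)K=O(N^{1/5}\ell)$ examples, and $i_*=O(\ell)$. A union bound over examples and classes shows that all predictions needed along the ideal run are $\tau$-accurate, except with probability $O(\ell^2N^{-9/5})$.

By Step 2, we can couple the real and ideal trainers so that they draw the same examples and accepted classes until the first inaccurate prediction. The expected number of class queries up to that time is at most $(n_0+1)K(1+e^{2\tau})$. Impose ten times this number as a hard limit. By Markov's inequality, the total failure probability is at most

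$$\frac1{10}+\frac{2(n_0+1)}N+O(\ell^2N^{-9/5})<\frac13.$$

Undoing the rescaling gives both stated budgets. ∎
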